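# Minimax Estimation of the Graph Fourier Basis by Laplacian Constrained Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Laplacian constraints, the Gaussian likelihood can be maximized from a fixed number of observations, however many nodes the graph has. This paper determines how well the $\ell_1$-regularized maximizer learns a Fourier basis in that regime. The observations are smooth signals on $p$ nodes drawn from a $C^2$ density on an unknown closed manifold of dimension $d\ge 3$. We prove that the regularization parameter acts as a bandwidth, and that the learned weights agree, to second order in this bandwidth, with those of a universal kernel. The learned eigenpairs then estimate those of a weighted Laplace–Beltrami operator with squared $H^1$ risk of order $p^{-4/(d+4)}$, with no logarithmic factor. A matching minimax lower bound holds even when the manifold is known. For the eigenfunctions, a doubling rule attains this rate without knowledge of $d$.

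## 1 Introduction

Graph signal processing analyzes data in the eigenbasis of a graph Laplacian (Shuman et al., 2013). When the graph is not given, it is learned from signals presumed to be smooth on it (Dong et al., 2016). A standard method maximizes a Gaussian likelihood over Laplacian precision matrices, often with an $\ell_1$ penalty (Lake and Tenenbaum, 2010; Egilmez et al., 2017). Lawrence (2012) proposed essentially the same likelihood for dimensionality reduction. In these applications the eigenvalues and eigenvectors are the main output.

Ying et al. (2021) showed that a single observation makes the Laplacian constrained maximum likelihood estimator well defined in any dimension. The known error bounds require far more. Their Frobenius bound takes the number of observations $n$ to be at least of the order of the number of edges times $\log p$, and the Stein loss bound of Pavez (2022) takes $n\gtrsim\log p$. Both assume that the true precision matrix is a Laplacian. The role of the penalty is also unusual: increasing it was observed to add edges, and a sufficiently large value provably gives the complete graph (Ying et al., 2020).

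Much more is known when the weights are prescribed by a kernel. The Laplacians of such graphs converge to weighted Laplace–Beltrami operators (Ting et al., 2010; Burago et al., 2014; García Trillos et al., 2020; Cheng and Wu, 2022). The closest result to ours is that of García Trillos et al. (2025). For operators arising from kernel graphs, they identified $p^{-2/(d+4)}$ as the minimax rate for eigenpairs in $H^1$. They also showed that kernel graphs attain it up to logarithms, under slightly more smoothness.

For weights defined by optimization, Zhang et al. (2023) proved pointwise consistency of an explicit approximation to quadratically regularized transport, and González-Sanz and Nutz (2026) determined the size of the support of such transport plans. That regularizer is a sum over edges, whereas the log-determinant couples all edges through the inverse Laplacian. We know of no published rate for the likelihood estimator on a manifold.

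**Our contributions:** We fix $n$, let $p$ grow, and study the exact minimizer of the $\ell_1$-regularized problem with parameter $\lambda$, with all pairs of nodes allowed as edges.

- We show that every node has of order $k=p^{2/(d+2)}\lambda^{d/(d+2)}$ neighbors. This quantifies how the penalty adds edges.
- We identify the learned weights. Up to a relative root mean square error $h^2+k^{-1/2}$, they are given by a universal kernel with bandwidth $h\rho^{-1/(d+2)}$, where $h=(\lambda/p)^{1/(d+2)}$ and $\rho$ is the density of the nodes.
- Our main result is that the learned eigenpairs attain the minimax rate, without logarithms and over the same class as the lower bound.
- We show that it suffices to double $\lambda$ until $\lambda^2$ reaches the average degree of the learned graph.

Section 2 describes the model and the locality of the learned graph. Section 3 gives the upper and lower bounds, and Section 4 concludes. The remaining proofs are in the appendices.

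**Notation:** $|\cdot|$ is the Euclidean norm, $B(x,r)$ is a Euclidean ball intersected with the manifold, and $\hat f(\xi)=\int e^{-i\xi\cdot z}f(z)\,dz$ for functions on $\mathbb R^d$. The vector $b_{ij}\in\mathbb R^p$ is the difference of the $i$-th and $j$-th coordinate vectors. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the objects $\mathcal M,\Lambda,\ell,\psi$ fixed below.

## 2 Laplacian Constrained Estimation from Smooth Signals

This section sets up the model and shows that the learned graph is local.

Let $x_1,\dots,x_n\in\mathbb R^p$ be the observations and $S=\frac1n\sum_t x_tx_t^\top$. Let $\mathcal S_L$ be the set of Laplacians of connected weighted graphs on $p$ nodes. We study

$$\widehat\Omega=\arg\min_{\Omega\in\mathcal S_L}\ -\log\det{}^\star(\Omega)+\operatorname{tr}(\Omega S)+\lambda\sum_{i>j}|\Omega_{ij}|,\tag{1}$$

where $\det^\star$ is the product of the nonzero eigenvalues and $\lambda>0$. Write $W_{ij}=-\Omega_{ij}$, and call $y_i=n^{-1/2}([x_1]_i,\dots,[x_n]_i)$ the profile of node $i$. The last two terms of (1) equal $\sum_{i>j}W_{ij}(\lambda+|y_i-y_j|^2)$. The objective is therefore coercive and strictly convex, and has a unique minimizer.

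**Definition 1.** Let $\mathcal M\subset\mathbb R^n$ be a compact connected smooth submanifold without boundary, of dimension $d\ge3$. The observations are *smooth signals on* $(\mathcal M,\rho)$ if $y_1,\dots,y_p$ are i.i.d. with density $\rho$ with respect to the volume of $\mathcal M$.

This is the case when $n$ smooth functions that jointly embed a latent manifold are recorded at $p$ random sites. Throughout, $\rho\ge1/\Lambda$ and $\|\rho\|_{C^2}\le\Lambda$. Set

$$h=(\lambda/p)^{1/(d+2)},\qquad k=ph^d,\qquad \delta=h^2+k^{-1/2},$$

so that $\lambda=kh^2$. For a small constant $h_0$ and a large constant $C_0$, we assume

$$h\le h_0,\qquad k\ge C_0\log p.\tag{2}$$

Every fixed $\lambda>0$ satisfies (2) for large $p$.

**Theorem 1.** *Under (2), with probability at least $1-p^{-10}$, the learned weights satisfy*

$$\frac{c}{\lambda k}\,I\{|y_i-y_j|\le ch\}\ \le\ \widehat W_{ij}\ \le\ \frac{C}{\lambda k}\,I\{|y_i-y_j|\le Ch\}\qquad\text{for all } i\ne j,$$

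*and every node has between $ck$ and $Ck$ neighbors.*

## 3 Rate Optimality under the $H^1$ Norm

Section 3.1 identifies the learned weights and bounds the risk of the learned eigenpairs. Section 3.2 shows that no estimator has a better rate.

### 3.1 Spectral Estimator and Minimax Upper Bound

#### 3.1.1 The learned kernel

Let $\mathcal K$ be the set of even probability densities in $L^2(\mathbb R^d)$ with finite second moment. With $g(t)=-\log(1-t)-t$, define

$$\mathcal J(K)=(2\pi)^{-d}\int g(\hat K(\xi))\,d\xi+\int|z|^2K(z)\,dz.$$

**Proposition 1.** *The functional $\mathcal J$ has a unique minimizer $K\in\mathcal K$. It is radial, Lipschitz and compactly supported, and $K(0)=\int|z|^2K>0$. Let $N$ be the inverse Fourier transform of $\hat K^2/(1-\hat K)$, and let $H=K+N$. Then $H$ is Lipschitz, $N=K*H$, and*

$$\Phi(z):=H(z)-H(0)+|z|^2\ge0,\qquad K\Phi=0.\tag{3}$$

*Outside a ball, $H$ is $C^3$ and $|\nabla^jH(z)|\lesssim|z|^{2-d-j}$ for $j=1,2,3$.*

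We identify radial functions with their profiles. Put $s=\rho^{-1/(d+2)}$ and

$$\kappa(x,x')=\bar s^{\,2}K\!\left(\frac{|x-x'|}{h\bar s}\right),\qquad \bar s=\frac{s(x)+s(x')}2.$$

**Theorem 2.** *Under (2),*

$$\frac1{pk}\,\mathbb E\sum_{i\ne j}\Big(\frac{\lambda k}{2}\widehat W_{ij}-\kappa(y_i,y_j)\Big)^2\lesssim h^4+\frac1k.$$

The graph has of order $pk$ edges, so this bounds the squared relative Frobenius error of the weights.

#### 3.1.2 Minimax Upper Bound

Put $\sigma=\rho^{d/(d+2)}$. Let $0=\mu_1<\mu_2\le\cdots$ and $\varphi_1,\varphi_2,\dots$ be the eigenvalues and $L^2(\rho)$-orthonormal eigenfunctions of

$$-\rho^{-1}\operatorname{div}(\sigma\nabla\varphi)=\mu\varphi.\tag{4}$$

For uniform $\rho$ this is the Fourier basis of $\mathcal M$. Fix $\ell\ge2$ and define the parameter space of densities

$$\mathcal F=\Big\{\rho:\ \rho\ge1/\Lambda,\ \ \|\rho\|_{C^2}\le\Lambda,\ \ \min_{j\ne\ell}|\mu_j-\mu_\ell|\ge1/\Lambda\Big\}.$$

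Let $\omega_\ell$ be the $\ell$-th smallest eigenvalue of $\widehat\Omega$, with eigenvector $v^{(\ell)}$ of Euclidean norm $\sqrt p$. Fix a smooth radial function $\psi\ge0$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. Define

$$\widehat\mu=\frac{dk}{K(0)}\,\omega_\ell,\qquad \widehat\varphi=\mathcal Iv^{(\ell)},\qquad \mathcal Iv(x)=\frac{\sum_i\psi((x-y_i)/h)\,v_i}{\max\{1,\sum_i\psi((x-y_i)/h)\}}.$$

Neither $\mathcal M$ nor $\rho$ is used. The loss is

$$\mathcal L(\widehat\mu,\widehat\varphi;\rho)=|\widehat\mu-\mu_\ell|^2+\min_\pm\|\widehat\varphi\pm\varphi_\ell\|_{H^1(\mathcal M)}^2.$$

**Theorem 3.** *Under (2), $\sup_{\rho\in\mathcal F}\mathbb E\,\mathcal L(\widehat\mu,\widehat\varphi;\rho)\lesssim h^4+1/k$. In particular, for $\lambda\asymp p^{2/(d+4)}$ and large $p$,*

$$\sup_{\rho\in\mathcal F}\mathbb E\,\mathcal L(\widehat\mu,\widehat\varphi;\rho)\lesssim p^{-4/(d+4)}.$$

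At the optimum, $\lambda^2\asymp k$ and $h\asymp\lambda^{-1/2}$. Neither relation involves $d$, which leads to the following rule.

**Corollary 1.** *Let $\widehat\lambda$ be the first $\lambda\in\{1,2,4,\dots\}$ for which $\lambda^2$ is at least the average number of neighbors in the solution of (1). Compute $\widehat\varphi$ from that solution, with bandwidth $\widehat\lambda^{-1/2}$ in $\mathcal I$. Then, for large $p$,*

$$\sup_{\rho\in\mathcal F}\mathbb E\min_\pm\|\widehat\varphi\pm\varphi_\ell\|_{H^1}^2\lesssim p^{-4/(d+4)}.$$

**Remark 1.** The main difficulty is Theorem 2. Optimality in (1) is a condition on effective resistances. These all equal $\lambda$ to leading order for nearby nodes, and the geometry appears only at relative order $1/k$. Lemma 2 computes the resistances of a kernel graph to relative order $\delta/k$. A monotonicity inequality then converts this approximate optimality into closeness of the weights.

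### 3.2 Minimax Lower Bound

**Theorem 4.** *Suppose that some smooth density $\rho_0$ satisfies the three inequalities defining $\mathcal F$ strictly. Then, for large $p$,*

$$\inf_{(\widehat\mu,\widehat\varphi)}\ \sup_{\rho\in\mathcal F}\mathbb E\,\mathcal L(\widehat\mu,\widehat\varphi;\rho)\gtrsim p^{-4/(d+4)},$$

*where the infimum is over all estimators, including those that know $\mathcal M$.*

**Remark 2.** The hypothesis holds for the uniform density and large $\Lambda$ whenever the $\ell$-th Laplace–Beltrami eigenvalue is simple. The bound comes from the eigenfunction, and we do not claim optimality for the eigenvalue alone. Theorem 4 is the analogue for (4) of the lower bound of García Trillos et al. (2025).

*Proof of Theorem 4.* We proceed in three steps.

**Step 1: Constructing the hypotheses.** The $\ell$-th eigenfunction $\varphi_0$ of $\rho_0$ is not constant. Hence some coordinate cube has $\nabla\varphi_0=\partial_1$. Let $\upsilon$ be the volume density in these coordinates.

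Set $\eta=p^{-1/(d+4)}$, and choose $m\asymp\eta^{-d}$ disjoint subcubes of side $\eta$ with corners $z_\alpha$. Fix a nonzero $\beta\in C_c^\infty((0,1)^d)$ and a small constant $a>0$. For $\tau\in\{0,1\}^m$ put

$$u_\tau(x)=\eta\sum_\alpha\tau_\alpha\,\beta\big((x-z_\alpha)/\eta\big),\qquad \rho_\tau=\rho_0+a\eta^2\,\partial_1u_\tau/\upsilon.$$

The perturbation has integral zero, $C^2$ norm $O(a)$ and supremum $O(a\eta^2)$. By the min–max principle it moves the first $\ell+1$ eigenvalues by $O(\eta^2)$. Thus $\rho_\tau\in\mathcal F$.

Denote the $\ell$-th eigenpair of $\rho_\tau$ by $(\mu_\tau,\varphi_\tau)$. By elliptic regularity the $\varphi_\tau$ are bounded in $C^2$. Since the eigenvalue is simple, they converge with suitable signs to $\varphi_0$ in $C^1$, uniformly in $\tau$.

**Step 2: Separating the eigenfunctions.** Let $\tau,\tau'$ differ in at least $m/8$ places, and set $u=u_\tau-u_{\tau'}$. Testing both eigenvalue equations against $u$ gives

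$$\int(\sigma_\tau-\sigma_{\tau'})\nabla\varphi_\tau\cdot\nabla u=-\int\sigma_{\tau'}\nabla(\varphi_\tau-\varphi_{\tau'})\cdot\nabla u+\int(\mu_\tau\rho_\tau\varphi_\tau-\mu_{\tau'}\rho_{\tau'}\varphi_{\tau'})u.$$

On the left, $\sigma_\tau-\sigma_{\tau'}$ is $a\eta^2\partial_1u$ times a positive function of order one, and $\nabla\varphi_\tau\cdot\nabla u=\partial_1u+o(1)$. Since $\int(\partial_1u)^2\ge c$, the left side is at least $ca\eta^2$. Since $|u|\lesssim\eta$ and $|\nabla u|\lesssim1$, the right side is at most $C\|\varphi_\tau-\varphi_{\tau'}\|_{H^1}+C\eta^3$. Also $\varphi_\tau+\varphi_{\tau'}\to2\varphi_0$. Therefore $\min_\pm\|\varphi_\tau\pm\varphi_{\tau'}\|_{H^1}\gtrsim a\eta^2$.

**Step 3: Applying Fano's inequality.** By the Varshamov–Gilbert bound, there are at least $2^{m/8}$ words, including $0$, that differ pairwise in at least $m/8$ places. Moreover,

$$\mathrm{KL}(\rho_\tau^{\otimes p}\,\|\,\rho_0^{\otimes p})\le p\int\frac{(\rho_\tau-\rho_0)^2}{\rho_0}\lesssim a^2p\eta^4\asymp a^2m.$$

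For small $a$, Fano's inequality shows that every test among these words errs with probability at least $1/2$ under one of them (Tsybakov, 2009, Chapter 2). By Step 2, the risk is at least $c\eta^4$. ∎

## 4 Conclusions

With a fixed number of smooth signals, the $\ell_1$-regularized Laplacian constrained likelihood learns a Fourier basis at the minimax rate. The growth of the degree with the penalty, which obstructs sparse recovery, supplies the averaging that this rate requires. The results cover noiseless signals on closed manifolds of dimension $d\ge3$, under condition (2). They do not address curves, surfaces, or $\lambda=0$.

## Appendix A: Proof of Theorem 1

Let $\mathcal G_0$ be the event that, for all $x\in\mathcal M$ and $t\ge1$, the ball $B(x,h/4)$ contains at least $ck$ nodes and $B(x,th)$ contains at most $Ct^dk$ nodes. Bernstein's inequality and a union bound over a net give $\mathbb P(\mathcal G_0^c)\le p^{-11}$. We work on $\mathcal G_0$. By following a geodesic, any two nodes $i,j$ can be joined by a chain of at most $C(1+|y_i-y_j|/h)$ nodes, with steps of length at most $h$.

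**Step 1: Optimality conditions.** Put $L=\frac\lambda2\widehat\Omega$, $A=(a_{ij})=I-L$, $G=L^\dagger$, and

$$D_{ij}=\frac{|y_i-y_j|^2}{kh^2},\qquad U_{ij}=\tfrac12b_{ij}^\top(G-I)b_{ij},\qquad Q_{ij}=\tfrac12b_{ij}^\top AGA\,b_{ij}\ge0.$$

The derivative of the objective in $W_{ij}$ is $\lambda+|y_i-y_j|^2-b_{ij}^\top\Omega^\dagger b_{ij}$. Hence

$$U_{ij}\le D_{ij},\quad\text{with equality if }a_{ij}>0\text{ or }i=j.\tag{5}$$

On $\mathbf 1^\perp$ we have $G=I+A+AGA$, an expansion also used by von Luxburg et al. (2014). Thus

$$U_{ij}=\tfrac12(a_{ii}+a_{jj})-a_{ij}+Q_{ij}.\tag{6}$$

**Step 2: The diagonal of $A$.** By polarization, $U_{ij}+U_{il}-U_{jl}=b_{il}^\top(G-I)b_{ij}$. The vector $\sum_la_{il}b_{il}$ is the $i$-th column of $L$, and $L(G-I)=A$ on $\mathbf 1^\perp$. Therefore

$$a_{ii}-a_{ij}=\sum_{l\ne i}a_{il}(U_{ij}+U_{il}-U_{jl}).$$

Let $\pi_i=\sum_la_{il}(y_l-y_i)$. If $ij$ is an edge, (5) gives

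$$a_{ii}-a_{ij}\ge\tfrac2\lambda\,\pi_i\cdot(y_j-y_i).\tag{7}$$

Multiply by $a_{ij}$ and sum over $j\ne i$. Since $\sum_{j\ne i}a_{ij}=1-a_{ii}$, we obtain

$$a_{ii}\ge\sum_{j=1}^pa_{ij}^2+\tfrac2\lambda|\pi_i|^2.\tag{8}$$

So $A$ is nonnegative and doubly stochastic, and $L\preceq2I$. By (5) and (6), $a_{ij}\ge a_{ii}/2-1/k$ when $|y_i-y_j|\le h$. Summing over these $j$ gives $a_{ii}\lesssim1/k$.

**Step 3: $Q$ grows at most linearly.** Let $E(f)=f^\top Lf$. We have

$$((Af)_i-(Af)_j)^2\le2Q_{ij}E(f),\qquad Q_{ij}\le D_{ij}+a_{ij},\qquad |f-Af|^2\le2E(f).$$

Hence, for every $i$ and $f$,

$$\sum_{y_j\in B(y_i,2h)}\big(f_j-(Af)_i\big)^2\lesssim E(f).\tag{9}$$

The right side is the energy of the whole graph. We localize it by the truncation method of Maz'ya (1985). Take a chain $i=i_0,\dots,i_m=j$. Let $q_t$ be a median of $f$ over the nodes in $B(y_{i_t},h)$, and let $\bar q_t=\max_{u\le t}q_u$. Let $f^t$ be $f$ truncated to $[\bar q_t,\bar q_{t+1}]$.

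If $\bar q_{t+1}>\bar q_t$, then $f^t$ takes each endpoint value on at least $ck$ nodes of $B(y_{i_t},2h)$. So (9) gives $(\bar q_{t+1}-\bar q_t)^2\lesssim E(f^t)/k$. The intervals have disjoint interiors, so $\sum_tE(f^t)\le E(f)$. By Cauchy–Schwarz, and the same argument for $-f$, we get $(q_m-q_0)^2\lesssim mE(f)/k$.

Inequality (9) also bounds $(q_0-(Af)_i)^2$ and $(q_m-(Af)_j)^2$ by $CE(f)/k$. For $f=GAb_{ij}$, both $(Af)_i-(Af)_j$ and $E(f)$ equal $2Q_{ij}$. Therefore

$$kQ_{ij}\lesssim1+|y_i-y_j|/h.$$

**Step 4: Conclusion.** On an edge of length $th$, (5) and (6) give $t^2\lesssim1+t$. So all edges have length at most $Ch$, and every row of $A$ has at most $Ck$ nonzero entries. Then (8) gives $a_{ii}\gtrsim1/k$. Hence $a_{ij}\ge\frac12(a_{ii}+a_{jj})-D_{ij}\gtrsim1/k$ when $|y_i-y_j|\le ch$.

Since $|\pi_i|\lesssim h$, (7) gives $a_{ij}\lesssim1/k$. As the rows sum to one, every node has at least $ck$ neighbors. ∎

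## Appendix B: Proof of Proposition 1

Every $K\in\mathcal K$ satisfies $1-\hat K\ge c_K\min(1,|\xi|^2)$. So $\mathcal J(K)$ is finite and, because $d\ge3$, $\hat K^2/(1-\hat K)$ is integrable. Thus $N$ is bounded and continuous, and taking Fourier transforms shows $N=K*H$.

On $[-1,1)$ we have $g''\ge1/4$ and $g(t)\ge t^2/8$. A minimizing sequence is therefore tight and bounded in $L^2$. Along a weakly convergent subsequence the Fourier transforms converge pointwise, and Fatou's lemma shows that the limit is a minimizer. Strict convexity makes it unique, and hence radial.

Since $g'(t)=t+t^2/(1-t)$, differentiating toward any $K'\in\mathcal K$ gives $\int(H+|z|^2)(K'-K)\ge0$. The differentiation is justified by the integrable bound $2(|\hat K|+|\hat K'|)^2/(1-\hat K)$. Set $\gamma=\int(H+|z|^2)K$ and $\Phi=H+|z|^2-\gamma$. Then $\Phi\ge0$ and $K\Phi=0$ almost everywhere, which means

$$K=(\gamma-N-|z|^2)_+.$$

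So $K$ is continuous and compactly supported.

Let $V=\int|z|^2K$. Direct computation gives $\Phi-K*\Phi=K-V$, and $(K*\Phi)(0)=0$. Hence $K(0)=V+\Phi(0)>0$. This forces $\Phi(0)=0$, $K(0)=V$ and $\gamma=H(0)$.

For $|w|\le1$ let $\partial_wK=K(\cdot+w)-K$, which is supported in a fixed ball $\mathcal B$. The formula for $K$ gives $|\partial_wK|\le C|w|+|\partial_wK*H|$ on $\mathcal B$. Write $H=H_1+H_2$, with $H_1$ smooth and compactly supported and $|H_2|\le1/(2\operatorname{vol}\mathcal B)$ on $\mathcal B-\mathcal B$. Moving the difference onto $H_1$ gives $\|\partial_wK\|_\infty\le C|w|+\frac12\|\partial_wK\|_\infty$. So $K$ is Lipschitz, and so is $H=K+K*H$.

Finally, let $m=d+4$. Outside a ball, $H$ equals $H-\sum_{t=1}^{m-1}K^{*t}$, whose Fourier transform is $\hat K^m/(1-\hat K)$. Since $K$ is Lipschitz with compact support, $\hat K$ and each of its derivatives are $O((1+|\xi|)^{-1})$. The derivatives of order $r$ of this transform are therefore $O(|\xi|^{-2-r})$ near zero and $O(|\xi|^{-m})$ at infinity. Decomposing dyadically near zero and integrating by parts gives the stated decay. ∎

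## Appendix C: Proof of Theorem 2

### C.1 A local expansion

Define $TF(x)=h^{-d}\int\kappa(x,x')F(x')\rho(x')\,dx'$. Given $o\in\mathcal M$, use the coordinate $z$ defined by $x=\exp_o(hs(o)z)$, and write $\langle z\rangle=1+|z|$. Let $\|F\|_z$ be the supremum norm plus the Lipschitz constant of $F$ on a ball of fixed large radius around $z$.

**Lemma 1.** *There is a function $K^\circ(z,w)$, independent of $h$, with $|K^\circ|\lesssim\langle z\rangle I\{|w|\le C\}$ and $K^\circ(-z,-w)=-K^\circ(z,w)$, such that for a constant $c_1>0$ and all $|z|\le c_1/h$,*

$$TF(z)=\int\big[K(w)+hK^\circ(z,w)\big]F(z+w)\,dw+O\big(h^2\langle z\rangle^2\|F\|_z\big).\tag{10}$$

*In particular, $T1=1+O(h^2)$ and $T[X-X(x)](x)=O(h^2\|X\|_{C^2})$.*

*Proof.* Let $K_1(w)=w\cdot\nabla K(w)$, which is bounded. If $\varpi$ is affine with coefficients of size $\tau\le c$, then

$$\int K\Big(\frac w{1+\varpi(w)}\Big)F(w)\,dw=\int(K-\varpi K_1)F\,dw+O(\tau^2\|F\|_0).\tag{11}$$

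To see this, write $K(\frac w{1+\varpi})-K(w)=-\int_0^1\frac{\varpi}{1+t\varpi}K_1(\frac w{1+t\varpi})\,dt$. The substitution $w\mapsto w/(1+t\varpi)$ is $O(\tau)$-close to the identity in $C^1$, and $\varpi F/(1+t\varpi)$ has Lipschitz norm $O(\tau\|F\|_0)$. This proves (11).

Now let $x,x'$ have coordinates $z,z+w$. For bounded vectors $\gamma_1,\gamma_2$, and up to errors $O(h^2\langle z\rangle^2)$,

$$\frac{\bar s}{s(o)}=1+h\gamma_1\cdot(2z+w),\qquad \frac{\rho(x')}{\rho(o)}=1+h\gamma_2\cdot(z+w),\qquad\frac{|x-x'|}{hs(o)}=|w|.$$

The volume density in normal coordinates is $1$ up to the same error. Since $K$ is Lipschitz and $\rho s^{d+2}=1$, (11) gives (10) with

$$K^\circ=\gamma_1\cdot(2z+w)\,(2K-K_1)(w)+\gamma_2\cdot(z+w)\,K(w).$$

The last two claims follow by taking $o=x$ and $z=0$. ∎

### C.2 A comparison graph

Choose a constant $r_0\le1/4$ such that, for pairs within distance $10r_0h$, we have $\kappa\ge c$ and the lower bound of Theorem 1 applies. Let $\{o_\alpha\}$ be a maximal $r_0h$-separated subset of $\mathcal M$, and set $B_\alpha=B(o_\alpha,2r_0h)$. Take a partition of unity $\{\chi_\alpha\}$ subordinate to $\{B_\alpha\}$, with $|\nabla\chi_\alpha|\lesssim1/h$ and $\chi_\alpha\ge c$ on $B(o_\alpha,r_0h)$.

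Let $a^0_{ij}=\kappa(y_i,y_j)/k$ for all $i,j$, and let $r_i=1-\sum_ja^0_{ij}$. Put $n_\alpha=\sum_i\chi_\alpha(y_i)$ and $\bar r_\alpha=n_\alpha^{-1}\sum_i\chi_\alpha(y_i)r_i$. The symmetric matrix $A'$ with entries

$$a'_{ij}=a^0_{ij}+\sum_\alpha\chi_\alpha(y_i)\chi_\alpha(y_j)\frac{r_i+r_j-\bar r_\alpha}{n_\alpha}$$

has row sums exactly one.

Let $\mathcal G\subset\mathcal G_0$ be the event that, in addition, every $B(o_\alpha,r_0h)$ contains at least $ck$ nodes and $\max_i|r_i|$ is below a small constant. By Bernstein's inequality and $T1=1+O(h^2)$, we have $\mathbb P(\mathcal G^c)\le p^{-10}$. On $\mathcal G$, $\frac12a^0_{ij}\le a'_{ij}\le2a^0_{ij}$. So $L'=I-A'$ is the Laplacian of a connected graph, and $L'\preceq2I$. Define $G',U',Q'$ from $L'$ as in Appendix A. Identity (6) holds for them too.

For $u,v\in\mathbb R^p$, set $\langle u,v\rangle_\circ=u^\top v/p$, with norm $\|\cdot\|_\circ$, and

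$$[v]^2=\frac1{pkh^2}\sum_{|y_i-y_j|\le10r_0h}(v_i-v_j)^2,\qquad\|v\|_*^2=\|v\|_\circ^2+[v]^2.$$

Let $\bar v_\alpha$ be the mean of $v$ over the nodes in $B_\alpha$, and let $\tilde v=\sum_\alpha\bar v_\alpha\chi_\alpha$. Functions on $\mathcal M$ are regarded as vectors by evaluation at the nodes.

On $\mathcal G$, chaining through overlapping balls gives, for each fixed $R$,

$$\frac1p\sum_\alpha\sum_{y_i\in B(o_\alpha,Rh)}(v_i-\bar v_\alpha)^2+h^d\!\!\sum_{|o_\alpha-o_\beta|\le Rh}\!\!(\bar v_\alpha-\bar v_\beta)^2\lesssim h^2[v]^2.\tag{12}$$

In particular, replacing $10r_0$ by a larger constant changes $[v]$ by a bounded factor. Together with Theorem 1, this yields

$$v^\top Lv\asymp v^\top L'v\asymp ph^2[v]^2,\qquad\|\nabla\tilde v\|_{L^2}\lesssim[v],\qquad\|v-\tilde v\|_\circ\lesssim h[v].\tag{13}$$

Let $\omega>0$ vary by a bounded factor on balls of radius $h$, and let $t\in\mathbb R$. Comparing both $v$ and $\tilde v$ with $\bar v_\alpha$ on $B_\alpha$ gives

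$$\frac1p\sum_i\omega(y_i)(v_i-t)^2\lesssim\int\omega\,(\tilde v-t)^2+h^2\|\omega\|_\infty[v]^2.\tag{14}$$

For $d\ge3$, Hardy's inequality states that $\int(u-\bar u)^2|x-o|^{-2}\,dx\lesssim\int|\nabla u|^2$, where $\bar u$ is the mean of $u$. Apply (14) with $\omega=(h+|x-o|)^{-2}$ and $t$ the mean of $\tilde v$. By (13) and duality,

$$R^\top G'R\lesssim\sum_l(1+|y_l-o|/h)^2R_l^2\qquad\text{for every vector }R\perp\mathbf 1.\tag{15}$$

### C.3 Sampling errors

Condition on the profiles of a bounded number of nodes. Write $X=O_*(a)$ if, for each $q<\infty$, the conditional $L^q$ norm of $XI\{\mathcal G\}$ is at most $C_qa$. Let $\omega(x)=(1+|x-o|/h)^{-\beta}$, where $\beta>d$ and $o$ is determined by the conditioned profiles. We use two rules.

**(S1)** If $F$ is determined by the conditioned profiles and $|F|\le a\omega$, then

$$k^{-1}\sum_lF(y_l)=h^{-d}\int F\rho+O_*(ak^{-1/2}).$$

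This is Rosenthal's inequality, since $p\int\omega^q\rho\lesssim k$. The conditioned nodes contribute $O(a/k)$.

**(S2)** If $X_l=O_*(a\,\omega(y_l))$ when $y_l$ is also conditioned on, then $k^{-1}\sum_lX_l=O_*(a)$.

Indeed, $\sum_l\omega(y_l)\lesssim k$ both on $\mathcal G$ and in conditional expectation. On $\mathcal G$, Jensen's inequality gives $|k^{-1}\sum X_l|^q\lesssim k^{-1}\sum\omega(y_l)|X_l/\omega(y_l)|^q$, and we take expectations.

By (S1) and Lemma 1, $r_l=O_*(\delta)$. By (S2), $\bar r_\alpha=O_*(\delta)$. Hence $k(a'_{lm}-a^0_{lm})=O_*(\delta)$ given $y_l,y_m$. Applying both rules once more, if $y_l$ is conditioned on and $|F|\le a$ on $B(y_l,Ch)$, then

$$\sum_ma'_{lm}F(y_m)=TF(y_l)+O_*(a\delta).\tag{16}$$

### C.4 Resistances of the comparison graph

Let $\Phi_{ij}=k^{-1}\bar s^{\,2}\Phi(|y_i-y_j|/(h\bar s))$, with $\bar s$ evaluated at $(y_i,y_j)$.

**Lemma 2.** *Given $y_i,y_j$ with $i\neq j$ and $|y_i-y_j|\le Ch$,*

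$$\varepsilon_{ij}:=U'_{ij}-D_{ij}+\Phi_{ij}=O_*(\delta/k).$$

*Proof.* **Step 1: A trial potential.** Let $o$ be the geodesic midpoint of $y_i,y_j$, and write $s=s(o)$. The two nodes have coordinates $\zeta$ and $-\zeta$. The function $f_0=s^2[H(\cdot-\zeta)-H(\cdot+\zeta)]$ lies in $L^2$ and solves

$$f_0-K*f_0=s^2[K(\cdot-\zeta)-K(\cdot+\zeta)].\tag{17}$$

Let $f$ be $f_0$ times a smooth radial cutoff that equals $1$ for $|z|\le c_1/(4h)$ and $0$ for $|z|\ge c_1/(2h)$. Then $f$ is odd. By Proposition 1, $|\nabla f|\lesssim\langle z\rangle^{-d}$ almost everywhere, and $|\nabla^2f|\lesssim\langle z\rangle^{-d-1}$ for $|z|\ge C$.

Put $R=L'f-kA'b_{ij}$, which is orthogonal to $\mathbf 1$. Expanding $R^\top G'R$ gives the exact identity

$$2kQ'_{ij}=2\big[(A'f)_i-(A'f)_j\big]-\tfrac1kf^\top L'f+\tfrac1kR^\top G'R.\tag{18}$$

**Step 2: The first two terms.** Let $q=s^2[N(0)-N(2\zeta)]$. By (16), $(A'f)_i-(A'f)_j=Tf(\zeta)-Tf(-\zeta)+O_*(\delta)$. In (10), the terms of order $h$ at $\zeta$ and $-\zeta$ are equal, because $f$ and $K^\circ$ are both odd. They cancel, and

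$$(A'f)_i-(A'f)_j=2q+O_*(\delta).$$

Next let $\Gamma(x)=\frac12T[(f-f(x))^2](x)$, so that $\Gamma\lesssim\langle z\rangle^{-2d}$. By (16), (S2) and (S1),

$$\tfrac1kf^\top L'f=h^{-d}\int\Gamma\rho+O_*(\delta).$$

Expand $\Gamma$ by (10), and use $h^{-d}\rho\,dx=s^{-2}(1+h\gamma_2\cdot z+O(h^2\langle z\rangle^2))\,dz$. The terms of order $h$ are odd under $(z,w)\mapsto(-z,-w)$ and integrate to zero. The remainder is at most $Ch^2\int\langle z\rangle^{2-2d}dz\lesssim h^2$, since $d\ge3$.

Removing the cutoff changes the leading term by $O(h^d)$. By (17), that term is then $s^{-2}\int f_0(f_0-K*f_0)=2q$. So $k^{-1}f^\top L'f=2q+O_*(\delta)$.

**Step 3: The residual.** We claim that

$$T[f(x)-f](x)=(f-K*f)(z)+O(h\langle z\rangle^{-d}).\tag{19}$$

For bounded $z$ this follows from (10). For large $z$, write $f(z+w)-f(z)=\nabla f(z)\cdot w+F(w)$, where $\|F\|_0\lesssim\langle z\rangle^{-d-1}$. By (10), replacing $T$ by convolution with $K$ on the part $F$ costs $O(h\langle z\rangle^{-d})$.

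The linear part integrates to zero against $K$. It equals $(hs)^{-1}\nabla f(z)\cdot(X(x')-X(x))$ with $X=\exp_o^{-1}$. By the last claim of Lemma 1, its image under $T$ is $O(h\langle z\rangle^{-d})$. This proves (19).

Where the cutoff acts, $|f-K*f|\lesssim h^{d+1}$ by the bound on $\nabla^2f$. Also, $k(A'b_{ij})_l$ vanishes unless the coordinate $z_l$ of $y_l$ is bounded, and then it equals the right side of (17) at $z_l$ up to $O_*(h+\delta)$. Combining these facts with (16), (17) and (19), we get

$$R_l=O_*\big((h+k^{-1/2})\langle z_l\rangle^{-d}\big),$$

and $R_l=0$ outside the chart. Now (15) and (S2), with $\beta=2d-2>d$, give $k^{-1}R^\top G'R=O_*(h^2+1/k)$.

**Step 4: Conclusion.** By (18), $kQ'_{ij}=q+O_*(\delta)$. Because $o$ is the midpoint,

$$\tfrac k2(a'_{ii}+a'_{jj})=s^2K(0)+O_*(\delta),\qquad ka'_{ij}=s^2K(2\zeta)+O_*(\delta).$$

By (6) and (3), $kU'_{ij}=s^2[|2\zeta|^2-\Phi(2\zeta)]+O_*(\delta)$. Finally, $\bar s=s+O(h^2)$, $|y_i-y_j|/h=s|2\zeta|+O(h^2)$, and $\Phi$ is locally Lipschitz. ∎

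### C.5 From resistances to weights

Work on $\mathcal G$, and let $\Delta=A-A'=L'-L$. Its rows sum to zero, its entries vanish for pairs farther apart than $Ch$, and $G-G'=G\Delta G'$. Since $G,G'\succeq\frac12I$ on $\mathbf 1^\perp$,

$$\sum_{i,j}\Delta_{ij}(U'_{ij}-U_{ij})=\operatorname{tr}(\Delta G\Delta G')\ge\tfrac14\|\Delta\|_F^2.$$

The diagonal terms of the sum vanish. For $i\ne j$, (5) gives $a_{ij}(D_{ij}-U_{ij})=0$, and (3) gives $a'_{ij}\Phi_{ij}=0$. Therefore

$$\Delta_{ij}(U'_{ij}-U_{ij})=\Delta_{ij}\varepsilon_{ij}-a_{ij}\Phi_{ij}-a'_{ij}(D_{ij}-U_{ij})\le\Delta_{ij}\varepsilon_{ij}.$$

By Cauchy–Schwarz, $\|\Delta\|_F^2\le16\sum\varepsilon_{ij}^2$, where the sum is over distinct pairs within distance $Ch$. The expected number of such pairs is $O(pk)$. Lemma 2 and $a'_{ij}-a^0_{ij}=O_*(\delta/k)$ now give

$$\frac kp\,\mathbb E\big[\|A-A^0\|_F^2\,I\{\mathcal G\}\big]\lesssim\delta^2.\tag{20}$$

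Inequality (8) holds for all data, so $\|A-A^0\|_F^2\lesssim p^2$ always. The event $\mathcal G^c$ is therefore negligible, and Theorem 2 follows. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

Let $\theta=K(0)/(2d)$ and $\mathcal E(u,v)=u^\top Lv/(ph^2)$. Let $\nu_1\le\dots\le\nu_p$ be the eigenvalues of $L/h^2$, so that $\widehat\mu=\nu_\ell/\theta$.

By the min–max principle, the $\mu_j$ are comparable to the Laplace–Beltrami eigenvalues, uniformly in $\rho$. For each fixed $j$, elliptic regularity bounds $\varphi_j$ in $H^3\cap C^2$, uniformly in $\rho$. As in García Trillos et al. (2025), we measure the residual of $\varphi_j$ in the dual of the energy norm.

**Lemma 3.** *For each fixed $j$ there is a random variable $Z_j$ with $\mathbb E[Z_j^2I\{\mathcal G\}]\le C_j\delta^2$ such that, on $\mathcal G$ and for all $v\in\mathbb R^p$,*

$$|\mathcal E(\varphi_j,v)-\theta\mu_j\langle\varphi_j,v\rangle_\circ|\le Z_j\|v\|_*,\qquad\Big|\langle\varphi_j,v\rangle_\circ-\int\varphi_j\tilde v\rho\Big|\le(Z_j+C_jh)\|v\|_*.$$

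*Proof.* We drop the index $j$ of the eigenpair.

**Step 1: The bias.** Let $\bar\varrho(x)=h^{-2}T[\varphi(x)-\varphi](x)-\theta\mu\varphi(x)$. We claim that

$$\Big|\int\bar\varrho\,u\rho\Big|\lesssim h^2\|\nabla u\|_{L^2}\quad\text{for all }u\in H^1,\qquad\|\bar\varrho\|_{L^2}\lesssim h.\tag{21}$$

By symmetry, the first term of $\bar\varrho$ contributes

$$\frac1{2h^{d+2}}\iint\kappa(x,x')\rho(x)\rho(x')(\varphi(x)-\varphi(x'))(u(x)-u(x'))\,dx\,dx'.$$

Write $x,x'=\exp_o(\pm hw/2)$. Then $dx\,dx'=h^d(1+O(h^2))\,do\,dw$. Also $\kappa(x,x')\rho(x)\rho(x')=\Psi(o,|w|)+O(h^2)$, where $\Psi(o,r)=\rho(o)^2s(o)^2K(r/s(o))$.

Express $u(x)-u(x')$ as an integral along the geodesic. As in Burago et al. (2014), we use that the geodesic flow preserves $do\,dw$ and $|w|$. The expression becomes $\int\nabla u\cdot\mathbf J+O(h^2\|\nabla u\|_{L^2})$, where

$$\mathbf J(o)=\frac12\int_{-1/2}^{1/2}\!\int w\,\Psi(\exp_o(thw),|w|)\,\frac{\varphi(\exp_o((t+\frac12)hw))-\varphi(\exp_o((t-\frac12)hw))}h\,dw\,dt.$$

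The quotient equals $\nabla\varphi\cdot w+th\nabla^2\varphi(w,w)$, with a remainder that is $O(h^2\|\varphi\|_{H^3})$ in $L^2$ on $\{|w|\le C\}$. Expand $\Psi$ using (11). All terms of order $h$ are odd in $t$ and vanish.

Since $\rho^2s^{d+4}=\sigma$ and $\int ww^\top K=2\theta I$, we get $\|\mathbf J-\theta\sigma\nabla\varphi\|_{L^2}\lesssim h^2$. Together with (4), this proves the first claim.

For the second, apply (10) at $o=x$, $z=0$ to the quadratic Taylor polynomial of $\varphi(x)-\varphi$. The Taylor remainder is $O(h^3)$ in $L^2$. So $\bar\varrho=\varrho_0+O(h)$ in $L^2$, for some $\varrho_0$ independent of $h$. Letting $h\to0$ in the first claim shows that $\varrho_0=0$.

**Step 2: The sampling error.** Let

$$\varrho_i=h^{-2}\sum_la^0_{il}(\varphi(y_i)-\varphi(y_l))-\theta\mu\varphi(y_i).$$

Given $y_i$, its mean square distance from $\bar\varrho(y_i)$ is $O(1/(kh^2))$. By (13) and (21),

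$$|\langle\varrho,v-\tilde v\rangle_\circ|\lesssim h\|\varrho\|_\circ[v],\qquad\mathbb E\,h^2\|\varrho\|_\circ^2\lesssim\delta^2.$$

Next, $\tilde v(x)-\tilde v(x')=\sum_{\alpha,\beta}(\bar v_\alpha-\bar v_\beta)\chi_\alpha(x)\chi_\beta(x')$. Hence

$$\langle\varrho,\tilde v\rangle_\circ=\sum_{\alpha,\beta}(\bar v_\alpha-\bar v_\beta)X_{\alpha\beta}-\theta\mu\sum_\alpha\bar v_\alpha Y_\alpha,$$

where $Y_\alpha=\langle\varphi,\chi_\alpha\rangle_\circ$ and

$$X_{\alpha\beta}=\frac1{2ph^2}\sum_{i,l}a^0_{il}(\varphi(y_i)-\varphi(y_l))\chi_\alpha(y_i)\chi_\beta(y_l).$$

Only the $O(h^{-d})$ pairs with $|o_\alpha-o_\beta|\le Ch$ contribute. The variance formulas for means and U-statistics give $\operatorname{Var}Y_\alpha\lesssim h^{2d}/k$ and $\operatorname{Var}X_{\alpha\beta}\lesssim h^{2d-2}/k$. By Cauchy–Schwarz and (12), replacing $X$ and $Y$ by their means costs at most $C\|v\|_*$ times

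$$\Big(\sum h^{2-d}(X_{\alpha\beta}-\mathbb EX_{\alpha\beta})^2+\sum h^{-d}(Y_\alpha-\mathbb EY_\alpha)^2\Big)^{1/2},$$

which has second moment $O(1/k)$. The means give $\int\bar\varrho\,\tilde v\rho+O([v]/p)$, and this is $O(\delta[v])$ by (21). The same argument with $Y$ alone, together with (13), gives the second inequality of the lemma.

**Step 3: The learned weights.** Both $A$ and $A^0$ have range $Ch$, and $\varphi$ is Lipschitz. So replacing $A^0$ by $A$ in $\langle\varrho,v\rangle_\circ$ costs at most

$$\frac C{ph}\sum_{i,l}|a_{il}-a^0_{il}||v_i-v_l|\lesssim\sqrt{k/p}\,\|A-A^0\|_F\,[v].$$

Now apply (20). ∎

*Proof of Theorem 3.* **Step 1: Locating the spectrum.** We choose a large constant $J>\ell$, then a small constant $\epsilon$, then $h_0$. Let $\mathcal G'\subset\mathcal G$ be the event that $Z_j+C_jh\le\epsilon$ and $|\langle\varphi_i,\varphi_j\rangle_\circ-I\{i=j\}|\le\epsilon$ for all $i,j\le J$. By Chebyshev's inequality, $\mathbb P(\mathcal G\setminus\mathcal G')\lesssim\delta^2$. We work on $\mathcal G'$.

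Let $w\in\mathbb R^p$ be orthogonal to $\varphi_1,\dots,\varphi_J$. Expand $\tilde w$ in the eigenfunctions of (4). By Lemma 3, (13) and (14),

$$\|w\|_\circ^2\le C(J\epsilon^2+\mu_{J+1}^{-1}+h^2)\|w\|_*^2,$$

with $C$ independent of $J$. We can thus arrange that $\mathcal E(w,w)\ge\theta\mu_{\ell+1}\|w\|_\circ^2$. For $v=\sum_{j\le J}t_j\varphi_j+w$, Lemma 3 gives

$$\mathcal E(v,v)=\theta\sum_j\mu_jt_j^2+\mathcal E(w,w)+O_J(\epsilon)(|t|^2+\|w\|_*^2),\qquad\|v\|_\circ^2=(1+O_J(\epsilon))|t|^2+\|w\|_\circ^2.$$

By the min–max principle, $\nu_j=\theta\mu_j+O_J(\epsilon)$ for $j\le\ell+1$. For small $\epsilon$, the gap condition in $\mathcal F$ then gives $|\nu_j-\theta\mu_\ell|\gtrsim1+\nu_j$ for all $j\ne\ell$.

**Step 2: The discrete eigenpair.** Expand $\varphi_\ell=\sum_jt_jv^{(j)}$ in $\langle\cdot,\cdot\rangle_\circ$-orthonormal eigenvectors of $L$. Since $\|v\|_*^2\asymp\|v\|_\circ^2+\mathcal E(v,v)$, Lemma 3 says that

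$$\sum_jt_j^2\,\frac{(\nu_j-\theta\mu_\ell)^2}{1+\nu_j}\lesssim Z_\ell^2.$$

Hence $\sum_{j\ne\ell}(1+\nu_j)t_j^2\lesssim Z_\ell^2$, and $t_\ell^2=\|\varphi_\ell\|_\circ^2-O(Z_\ell^2)\ge1/2$. It follows that

$$|\widehat\mu-\mu_\ell|+\min_\pm\|v^{(\ell)}\pm\varphi_\ell\|_*\lesssim Z_\ell+\big|\|\varphi_\ell\|_\circ^2-1\big|.\tag{22}$$

On $\mathcal G$, the right side has second moment $O(\delta^2)$.

**Step 3: Extending to the manifold.** On $\mathcal G$, the denominator of $\mathcal I$ is of order $k$, and $\mathcal I$ reproduces constants. Subtracting $\bar v_\alpha$ near $B_\alpha$ and using (12) gives $\|\mathcal Iv\|_{H^1}\lesssim\|v\|_*$.

It remains to bound $\mathcal I\varphi-\varphi=X/P$ for $\varphi=\varphi_\ell$, where

$$P(x)=\frac1k\sum_i\psi\Big(\frac{x-y_i}h\Big),\qquad X(x)=\frac1k\sum_i\psi\Big(\frac{x-y_i}h\Big)(\varphi(y_i)-\varphi(x)).$$

The standard deviations of $X$, $\nabla X$ and $\nabla P$ are $O(hk^{-1/2})$, $O(k^{-1/2})$ and $O(h^{-1}k^{-1/2})$, respectively. Taylor expansion in normal coordinates gives $\mathbb EX=O(h^2)$ and $\mathbb E\nabla P=O(1)$. Up to $O(h^2)$ in $L^2$, it also gives

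$$\mathbb E\nabla X=-\int\Big[\nabla\psi(w)\big(\nabla\varphi\cdot w+\tfrac h2\nabla^2\varphi(w,w)\big)+\psi(w)\nabla\varphi\Big](\rho+h\nabla\rho\cdot w)\,dw.$$

The term of order one vanishes by integration by parts, and the terms of order $h$ are odd in $w$.

On $\mathcal G$ we have $P\asymp1$ and $|\nabla P|\lesssim1/h$. Thus

$$|\nabla(X/P)|\lesssim|\nabla X|+|X-\mathbb EX|/h+h^2|\nabla P|.$$

It follows that $\mathbb E[\|\mathcal I\varphi-\varphi\|_{H^1}^2I\{\mathcal G\}]\lesssim\delta^2$. With (22), the event $\mathcal G'$ contributes $O(\delta^2)$ to the risk.

**Step 4: The exceptional events.** On $\mathcal G$, testing with $\ell$ fixed bump functions with separated supports shows that $\nu_\ell\lesssim1$. Hence $\|v^{(\ell)}\|_*\lesssim1$ and the loss is bounded, so $\mathcal G\setminus\mathcal G'$ contributes $O(\delta^2)$.

For all data, $\nu_\ell\le2/h^2$ and $\|\widehat\varphi\|_{H^1}\lesssim p^{3/2}/h$. The loss is therefore $O(p^4)$, and $\mathcal G^c$ contributes $O(p^{-6})$. ∎

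*Proof of Corollary 1.* Let $\lambda_*=p^{2/(d+4)}$, so that $\lambda^2/k=(\lambda/\lambda_*)^{(d+4)/(d+2)}$. For any constant $C'$ and large $p$, condition (2) holds for all $\lambda\in[1,C'\lambda_*]$. By Theorem 1, with probability at least $1-p^{-9}$, the average degree lies in $[ck,Ck]$ for all dyadic $\lambda$ in this range.

Take $C'$ large. On that event, $\widehat\lambda$ belongs to a deterministic set of $O(1)$ values comparable to $\lambda_*$, and each of them satisfies $\lambda^{-1/2}\asymp h$. The proof of Theorem 3 applies to any deterministic bandwidth comparable to $h$ in $\mathcal I$, after decreasing $r_0$ if necessary. Summing the risks over these values gives $O(p^{-4/(d+4)})$. Outside the event, $\widehat\lambda\le2\sqrt p$, so the loss is again $O(p^4)$ and contributes $O(p^{-5})$. ∎
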